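# Locality confines perceptrons to the Euler characteristic in three and more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron of order $s$ thresholds a sum of terms, each of which reads at most $s$ pixels. In the plane, a classical theorem states that the only topological properties of bounded order are functions of the Euler characteristic $\chi$. We settle the corresponding problem in every dimension $d\ge3$, where shapes can be knotted and linked, and obtain the optimal rate. On images of $N$ voxels, every topological property that is not a function of $\chi$ has order at least $c_dN$, with $c_d>0$ depending only on $d$. For functions of $\chi$, the order is governed by the number of sign changes. The same construction gives exponential size lower bounds for Gaussian kernel machines, tree ensembles and one-hidden-layer networks with bounded integer input weights. Finally, we show that telling any two given knots or links apart requires linear order.

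## 1 Introduction

Many learning machines work by adding up local evidence. On an image $x$ with $N$ binary entries, they compute a function of the form

$$f(x)=\sum_{|S|\le s} g_S(x_S),\tag{1}$$

where $x_S$ is the restriction of $x$ to a set $S$ of positions. Examples include one-hidden-layer networks with filters of $s$ entries, polynomial kernel machines of degree $s$, and ensembles of decision trees of depth $s$. The least $s$ for which the sign of (1) can represent a property is called the *order* of that property.

Topology is the classical test of such models. Minsky and Papert showed that connectedness has unbounded order. They also showed, with a proof due to Paterson, that a topological property of planar images can have bounded order only if it is a function of the Euler characteristic [1, Ch. 5].

This leaves two questions. Which topological properties of volumetric images have low order? How large is the order of the others?

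The planar argument uses the fact that a figure is described by how its components and holes are nested. No such description exists in three dimensions, and there is reason to expect a different answer there. The linking number of two oriented polygons is a sum over pairs of edges, and further knot invariants have similar formulas with a bounded number of arguments [2, 3]. We prove that none of these invariants yields a low-order property of images.

### 1.1 Our contributions

Fix $d\ge3$. A topological predicate is any binary property of images that is invariant under ambient isotopy.

- We classify topological predicates by their order (Theorem 4.1). A predicate that is not a function of $\chi$ has order between $c_dN$ and $N$. For a predicate $g(\chi)$, we bound the order above and below in terms of the sign changes of $g$.
- For each predicate of the first kind, we construct a distribution under which the label is exactly independent of any $c_dN$ voxels. Regression with local models then never improves on the zero predictor (Corollary 4.2).
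- We show that these predicates require size $2^{\Omega(N)}$ in several shallow models whose units see the whole image (Theorem 5.1). Convolutional networks with global pooling need receptive fields of linear width (Proposition 5.2).
- For $d=3$, we show that separating any two thickened graphs with equal $\chi$ requires linear order, even when no other shape can occur (Theorem 6.1). This covers all pairs of knots and links.

### 1.2 Related work

The closest work is [1]. Besides the planar classification, it proves that connectedness has order $\Omega(\sqrt N)$ in the plane, and order $\Omega(N)$ on a thin torus or in three dimensions. These bounds draw a switching network for parity inside the image, an idea that we also use. Ambainis et al. [4] prove a nearly linear quantum query lower bound for connectivity in the planar grid. All of these quantitative bounds concern a single predicate. To our knowledge, no classification was known for $d\ge3$, even for bounded order.

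Levitt [5] characterises $\chi$ among the homotopy invariants that are sums of contributions from vertex neighbourhoods. A perceptron is more general in two ways: its terms may combine distant voxels, and only its sign needs to be invariant. Our Lemma 3.1 is in the spirit of the cut-and-paste groups of manifolds [6]. On the positive side, local sampling estimates Betti numbers up to an additive error $\epsilon N$ [7].

We also borrow tools from complexity theory. Barrington [8] computes by products of permutations and obtains conjunctions from commutators. Kilian [9] hides such a product by randomising its factors. Distributions that agree on all small sets of coordinates are studied in [10]. Our size bounds use Forster's theorem [11] in the manner of [12].

## 2 Setup

**Images and shapes.** The retina is a box $R=[n_1]\times\dots\times[n_d]$, with $N=|R|$ and $n=\min_i n_i$. An image is a nonzero $x\in\{0,1\}^R$. Its solid is

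$$S(x)=\bigcup_{v:\,x_v=1}\left(v+[-\tfrac34,\tfrac34]^d\right).$$

The *shape* of $x$ is the class of $S(x)$ under ambient isotopy of $\mathbb R^d$, and $\chi(x)$ is its Euler characteristic. The overlap between cubes encodes the usual convention that black voxels touching at a corner are connected. The images in our lower bounds keep their shape if unit cubes are used instead.

**Perceptrons.** A *topological predicate* $\psi$ assigns a label $\pm1$ to each shape. A function has order at most $s$ if it has the form (1). We write $\operatorname{ord}_R(\psi)$ for the least order of a function $f$ with $\psi(x)f(x)>0$ for all images on $R$.

**Cubical complexes.** A *cell* is a closed face, of any dimension, of a unit cube of the integer lattice. A *complex* is a nonempty finite union of cells. A cell $\sigma$ of $K$ is *maximal* if it lies in no larger cell of $K$. In that case $K-\sigma$ denotes the complex obtained by deleting its relative interior.

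We use the following standard facts of piecewise-linear topology [13, Ch. 3]. All balls and spheres are piecewise linear. An elementary collapse passes from $P\cup D$ to $P$, where $D$ is a $(k+1)$-ball and $P\cap D$ is a $k$-ball in $\partial D$.

- **(F1)** If a compact polyhedron in $\mathbb R^d$ collapses to another, their regular neighbourhoods are ambient isotopic. A ball collapses to any of its points, and a cylinder $Q\times[0,1]$ collapses to $Q\times\{0\}$.
- **(F2)** Two $(k+1)$-balls that meet exactly in a $k$-ball contained in both boundaries form a ball.
- **(F3)** Deleting the interior of a $k$-ball from a $k$-sphere leaves a ball. Deleting the interiors of two disjoint $k$-balls leaves a cylinder $S^{k-1}\times[0,1]$.

For $0<\epsilon<1/2$, the closed $\ell_\infty$-neighbourhood $K_\epsilon$ of a complex is a regular neighbourhood. Indeed, $\min\{1,2\operatorname{dist}_\infty(\cdot,K)\}$ is simplicial on the barycentric subdivision of the lattice. The shape of $K$ is defined as that of $K_\epsilon$. It is preserved by collapses, translations, dilations and rotations.

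The *image of $K$* has $x_v=1$ exactly when $v/2\in K$. Its solid is $2K_{3/8}$, so it has the shape of $K$. Conversely, every solid $S(x)$ is a translate of $U_{1/4}$ for a union $U$ of unit cubes. Images and complexes therefore describe the same shapes.

## 3 Exchanges of cells and their hidden encoding

This section introduces a move on shapes with two properties. It connects all shapes of equal Euler characteristic, and it can be hidden from any small set of voxels. We call the direction $e_d$ vertical.

**Definition 3.1 (exposed cell).** Let $1\le k\le d-1$. A $k$-cell $\sigma$ of a complex $K$ is *exposed* if it is maximal, it spans the axes $1,\dots,k$, and the open ray going upwards from its centre misses $K$.

**Definition 3.2 (exchange).** Two shapes differ by an *exchange* if they are the shapes of $K-\sigma_1$ and $K-\sigma_2$, where $\sigma_1,\sigma_2$ are distinct exposed cells of $K$ of the same dimension.

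**Lemma 3.1.** *Two shapes have the same Euler characteristic if and only if they are joined by a finite chain of exchanges.*

The proof, given in Appendix A, dismantles a complex cell by cell and trades each cell for a small sphere. It needs no knowledge of how the shape is knotted.

### 3.1 Encoding a product of permutations in an image

The next lemma makes the shape of an image depend on a long product of permutations, while each voxel sees only one factor. We write $\mathfrak S_q$ for the symmetric group on $[q]$.

**Lemma 3.2.** *Let $d\ge3$ and $q\ge2$. Let $\sigma_1,\dots,\sigma_q$ be distinct exposed $k$-cells of a complex $K$, and let $O\subseteq[q]$. If $n$ is large enough, there are an integer*

$$M\ge \frac{N}{2\,(16q^2)^d}$$

*and images $x(\pi_1,\dots,\pi_M)$ on $R$, indexed by $\pi_j\in\mathfrak S_q$, such that:*

*i) each voxel depends on at most one of the $\pi_j$;*

*ii) with $\pi=\pi_M\circ\dots\circ\pi_1$, the image has the shape of $K$ with the cells $\{\sigma_i:\pi(i)\in O\}$ deleted.*

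The full construction is in Appendix B. We puncture each $\sigma_i$ and draw the rim of the puncture out into a thin tube. The $q$ tubes travel together through the retina and are permuted at $M$ gates of constant volume. At the far end, the positions in $O$ stay open and the others are capped. A capped tube retracts and refills its puncture, whereas an open tube leaves it empty. Thus the shape depends only on where the tubes end, and not on how they are braided.

## 4 Order of topological predicates

Set $c_d=256^{-d}/20$. For $g:\mathbb Z\to\{\pm1\}$, let $\nu_g(T)$ be the number of sign changes of $g$ between consecutive integers of $[-T,T]$.

**Theorem 4.1.** *Let $d\ge3$ and let $\psi$ be a topological predicate. The following holds whenever $n\ge n_0(\psi)$.*

*i) If $\psi$ is not a function of $\chi$, then*

$$c_dN\le\operatorname{ord}_R(\psi)\le N.$$

*Moreover, there is a distribution on images under which $\psi(x)$ is uniform on $\{\pm1\}$ and is independent of $x_S$ for every $S$ with $|S|\le c_dN$.*

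*ii) If $\psi=g(\chi)$, then*

$$\nu_g(c_dN)\le\operatorname{ord}_R(\psi)\le 2^d\,\nu_g(3^dN).$$

In particular, $\psi$ has bounded order if and only if it is a function of $\chi$ with finitely many sign changes. Part i) applies to simple connectivity, to the presence of a cavity, and to any predicate that distinguishes two knots. The predicate affects only $n_0$, and not the constant $c_d$.

The proof is in Appendix C, and part i) runs as follows. By Lemma 3.1, $\psi$ changes across a single exchange. By Lemma 3.2, that exchange can be controlled by the parity of $\Omega(N)$ bits, with each voxel depending on at most one bit. A small set of voxels misses some bit, and so says nothing about the parity.

**Corollary 4.2.** *Under the distribution of Theorem 4.1 i), every $f$ of order at most $c_dN$ satisfies*

$$\mathbb E\left[(f(x)-\psi(x))^2\right]=1+\mathbb E\left[f(x)^2\right]\ge1.$$

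Indeed, each term of (1) is uncorrelated with the label. Consider kernel regression with a kernel that is a sum of comparisons between patches of at most $c_dN$ voxels. Its predictor has the form (1). Its test error is therefore at least that of the zero predictor, for every sample size and every ridge.

## 5 Size of shallow networks and range of convolutional networks

Large order does not by itself exclude small networks whose units see all voxels, since parity has such networks. Non-commuting permutations in Lemma 3.2 give a stronger obstruction.

A *product unit* is a function $\prod_{v\in R}\varphi_v(x_v)$. Conjunctions, leaves of decision trees and Gaussian kernels with any centre and bandwidth are product units. A *ridge unit of weight $W\ge1$* is a function $\varphi(w\cdot x)$, where $\varphi$ is arbitrary and $w$ has integer entries in $[-W,W]$. Real output weights and biases can be absorbed into the units.

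**Theorem 5.1.** *Let $d\ge3$, let $\psi$ be a topological predicate that is not a function of $\chi$, and let $n\ge n_0(\psi)$. Suppose that $f$ is a sum of $H$ units, each a product unit or a ridge unit of weight $W$, and that $\psi(x)f(x)>0$ for all images. Then*

$$H\ge\frac{2^{c_dN}}{NW+1}.$$

When weights are shared across positions, even an arbitrary read-out does not help.

**Proposition 5.2.** *For $\psi$ as in Theorem 5.1, there is $\gamma>0$ such that, for all large $n$, two images with opposite labels contain the same multiset of cubic windows of side $w$, for every $w\le\gamma n$.*

Consider a convolutional network of any depth, with unit stride, receptive field of side at most $\gamma n$, global average or max pooling, and any function applied after pooling. It gives these two images the same output. Both statements are proved in Appendix D.

## 6 Separation of knots and links

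Theorem 4.1 concerns predicates defined on all shapes. A learning task may involve only two shapes, and could then be easier. For graph-like shapes it is not. A *thickened graph* is the shape of a regular neighbourhood of a nonempty finite polygonal graph in $\mathbb R^3$.

**Theorem 6.1.** *Let $d=3$ and let $A\ne B$ be thickened graphs with $\chi(A)=\chi(B)$. There is $c>0$ such that, for all large $n$, some distribution on images has the following properties. The shape is $A$ or $B$ with probability $1/2$ each, and it is independent of any $cN$ voxels. In particular, separating images of shape $A$ from images of shape $B$ requires order greater than $cN$.*

The proof is in Appendix E. All knots and links have $\chi=0$, so the theorem applies to the unknot against the trefoil, and to the unlink against the Hopf link. This is consistent with the pairwise formula for the linking number. That formula needs the orientation and the component of each edge, and an image supplies neither.

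## 7 Conclusions and future work

In three and more dimensions, the Euler characteristic is the only topological information available to a perceptron of sublinear order. Every other topological predicate requires terms that read a constant fraction of the image.

Our method has three limits. It does not cover the plane, where tubes cannot pass each other. It gives the two-shape statement of Theorem 6.1 for thickened graphs, and we do not know whether that statement holds for all pairs of shapes with equal $\chi$. Finally, the hard images contain long thin structures by design. It would be useful to know how the order falls when the shapes are assumed to be thick or to have small surface area.

---

# Supplementary Material

## A Proof of Lemma 3.1

An exchange preserves the number of cells of each dimension, and hence $\chi$. We prove the converse.

Write $[K]$ for the class of the shape of $K$ under chains of exchanges. Write $K\sqcup L$ for the union of translates of $K$ and $L$ placed in disjoint boxes. This operation is well defined, commutative and associative on shapes. Exposed cells of $K$ remain exposed when $L$ is placed far away along $e_1$. Hence

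$$[K]+[L]=[K\sqcup L]$$

makes the classes a commutative semigroup.

Let $p$ be the class of a point. Let $\Sigma_k$ be the boundary of a $(k+1)$-cell, so that $[\Sigma_0]=2p$. We show that $p$ is invertible and that $[K]=\chi(K)\,p$ for every $K$.

**Step 1: $[\Sigma_1]$ is an identity.** Let $u$ be a vertex of $K$ with largest first coordinate. Form $K'$ by adding the edge $\sigma_1=[u,u+e_1]$ and the boundary of the square $u+e_1+[0,1]e_1+[0,1]e_d$. Let $\sigma_2$ be the top edge of this square.

Both edges are exposed in $K'$. The complex $K'-\sigma_1$ is $K\sqcup\Sigma_1$, while $K'-\sigma_2$ collapses to $K$. Thus $[K]+[\Sigma_1]=[K]$, and we write $[\Sigma_1]=0$.

**Step 2: trading a cell for a sphere.** We claim that every complex $K$ of dimension $k$, with $1\le k\le d-1$, has a $k$-cell $\sigma$ such that

$$[K]+p=[K-\sigma]+[\Sigma_k].\tag{2}$$

Apply an orientation-preserving symmetry of the lattice so that some $k$-cell of $K$ spans the axes $1,\dots,k$. Let $\sigma$ be its highest vertical translate that lies in $K$. The open ray above the centre of $\sigma$ passes only through the interiors of $(k+1)$-cells and of higher translates of $\sigma$. None of these lies in $K$, so $\sigma$ is exposed.

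Far away along $e_1$, place the boundary of a cell spanning the axes $1,\dots,k,d$. Its top facet $\tau$ is also exposed. Deleting $\sigma$ from the union gives $(K-\sigma)\sqcup\Sigma_k$. Deleting $\tau$ gives $K$ together with a separate $k$-ball, which collapses to a point. This proves (2).

**Step 3: the classes of spheres.** Let $F$ be the figure eight formed by the boundaries of two coplanar unit squares that share one vertex. After any edge is deleted, $F$ collapses to $\Sigma_1$. So (2) gives $[F]+p=0$, and $p$ is invertible.

Next apply (2) to a single $k$-cell, which has the shape of a point. This gives $2p=[\Sigma_{k-1}]+[\Sigma_k]$. By induction on $k$,

$$[\Sigma_k]=\left(1+(-1)^k\right)p,\qquad 0\le k\le d-1.$$

Equation (2) therefore becomes

$$[K]=[K-\sigma]+(-1)^k\,p.\tag{3}$$

**Step 4: conclusion.** If $K$ contains a $d$-cell, take a highest one. Its top facet lies in no other $d$-cell of $K$, so deleting the interiors of the cell and of that facet is a collapse. This changes neither the shape nor $\chi$. We may thus assume that $\dim K\le d-1$.

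Now apply (3) until only vertices remain. Each vertex contributes $p$, so $[K]=\chi(K)\,p$. ∎

## B Proof of Lemma 3.2

We use the same sweeping operation twice. It first routes $q$ lattice paths through the retina, and then thickens each path into a tube.

### B.1 Sweeping along a corridor

Fix an integer $r\ge2$ and a tiling of $\mathbb R^d$ by a grid of cubes of side $2r$ with integer centres, called *blocks*. A *corridor* is a sequence of distinct blocks. Each has two distinct marked facets, its entrance and its exit, and the exit of one block is the entrance of the next.

A point in the relative interior of the first entrance moves through each block as follows.

- If the exit is opposite the entrance, the point moves straight across.
- Otherwise, centre the coordinates on the block. Reverse axes if needed, so that the entrance is $\{y_a=-r\}$ and the exit is $\{y_b=-r\}$. The point increases $y_a$ until $y_a=y_b$, and then decreases $y_b$ to $-r$.

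The *sweep* of a set $Q$ is the union of the trajectories of its points. It has three properties.

**(S1)** Trajectories are disjoint, and they touch the boundary of a block only where they enter and leave it. In a turning block, a trajectory is determined by $\max(y_a,y_b)$ and the other $d-2$ coordinates, all of which stay constant. Its exit point is the mirror image of its entrance point under $y_a\leftrightarrow y_b$.

**(S2)** The sweep of a complex is a complex. This is clear in a straight block. In a turning block, a cell whose $b$-th factor is $[\alpha,\beta]$ sweeps out the product of its remaining $d-2$ factors with

$$\big([-r,\beta]\times[\alpha,\beta]\big)\cup\big([\alpha,\beta]\times[-r,\beta]\big).$$

**(S3)** The sweep of a $k$-dimensional cube $Q$ is a $(k+1)$-ball. Its boundary consists of $Q$, the final copy of $Q$, and the sweep of $\partial Q$. Indeed, the sweep is a chain of convex polytopes, one for each straight block and two for each turning block. Consecutive polytopes share a facet and all other pairs are disjoint, so (F2) applies inductively.

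### B.2 The paths

Consider $q$ lattice paths that advance in parallel along an axis, one level per step. In a *slide*, one path takes an extra unit step sideways, within its level, to an unoccupied point. We allow at most one slide per level, so the paths stay vertex-disjoint.

Levels have dimension $d-1\ge2$. Hence finitely many slides turn any arrangement of the paths into any other: spread them apart and then move them one at a time. If the paths occupy consecutive points of a line, four slides interchange two neighbours. One steps off the line, the other takes its place, and the first steps across and back onto the line. Any permutation therefore takes at most $2q(q-1)$ slides.

Take $r=q^2$ and an $\ell_1\times\dots\times\ell_d$ array of blocks. Order its vertical columns along a Hamiltonian path of the base grid, starting at a corner. Form a corridor that enters the first column from below, climbs it, descends the second, and so on. The blocks that are not at the end of a column are straight, and we call them *gates*. Their number is

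$$M=\ell_1\cdots\ell_{d-1}(\ell_d-2).$$

Sweep the $q$ points at offsets $e_1,2e_1,\dots,qe_1$ from the centre of the first entrance. This gives $q$ disjoint lattice paths, the *lanes*. By (S1), in every gate they occupy the offsets $e,2e,\dots,qe$ for some signed coordinate vector $e$.

A gate has $2r-1\ge2q(q-1)$ interior levels. Using slides on these levels, reroute the $j$-th gate so that the path entering in lane $i$ leaves in lane $\pi_j(i)$.

Let $c_i\in\frac12\mathbb Z^d$ be the centre of $\sigma_i$. These centres lie on distinct vertical lines, because the cells are exposed. Start path $i$ at $2c_i$ and run it straight up to a common level above $2K$. Then use slides to bring it to lane $i$ of the array, which we place higher still. This initial part depends neither on the retina nor on the $\pi_j$.

We obtain $q$ vertex-disjoint lattice paths, and path $i$ ends in lane $\pi(i)$.

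### B.3 The tubes

Assign to each lattice point $v$ the *small block* $4v+2e_d+[-2,2]^d$. Each path becomes a corridor of small blocks, entered from below and left straight ahead at its end. The first entrance of corridor $i$ is centred at $8c_i$. It contains the cube

$$s_i=8c_i+\left([-1,1]^k\times\{0\}^{d-k}\right),$$

which lies in the relative interior of $8\sigma_i$.

Let $D_i$ be the sweep of $s_i$, and let $T_i$ be the sweep of $\partial s_i$. By (S1) and (S3), the $D_i$ are disjoint balls.

We also have $D_i\cap8K=s_i$. The open prism above the interior of $\sigma_i$ meets the same open cells as the ray above its centre, so it misses $K$. Apart from $s_i$, the first vertical part of $D_i$ lies in the dilation of this prism. The rest of $D_i$ lies above $8K$.

On each facet that it crosses, $D_i$ has as its cross-section a centred cube of side $2$, spanning some set $J$ of $k$ axes. By (S1), a turn from axis $a$ to axis $b$ applies the transposition $(a\,b)$ to $J$. A slide applies the same transposition twice, and so restores $J$. All other turns are made by the $q$ paths together. Hence, at every entrance and exit in the array, the set $J$ is common to all lanes and does not depend on the $\pi_j$.

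In particular, the final cube $t_l$ of lane $l$ is fixed. Define

$$X=\Big(8K\setminus\bigcup_i\operatorname{int}s_i\Big)\cup\bigcup_iT_i\cup\bigcup_{l\notin O}t_l,$$

where interiors are relative. By (S2), $X$ is a complex. Let $x(\pi_1,\dots,\pi_M)$ be its image, moved into $R$ by a fixed translation.

### B.4 Size and locality

A block of the array has side $2q^2$. Passing to small blocks multiplies lengths by $4$, and passing to the image multiplies them by $2$. The image thus fits in a box with sides $16q^2\ell_i+C$, where $C$ does not depend on the retina. Choosing $\ell_i=\lfloor(n_i-C)/(16q^2)\rfloor$ gives the stated bound on $M$ for large $n$.

Let $U_j$ be the union of the small blocks assigned to the lattice points interior to gate $j$. Interior points of different gates are at $\ell_\infty$-distance at least $2$, so the sets $U_j$ are disjoint.

The piece of tube in a small block is determined by the two path edges at its lattice point and by the incoming set $J$. For points interior to gate $j$, these data depend only on $\pi_j$. For all other points they are fixed. So $X$ is the union of a fixed set and of sets $X_j(\pi_j)\subseteq U_j$, which proves i).

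### B.5 The shape

We remove the tubes one at a time. Let $X$ denote the current polyhedron and let $Y$ be the closure of $X\setminus D_i$. Then $Y\cap D_i=\partial s_i$.

Suppose that $\pi(i)\notin O$. Then $X\cap D_i=\partial D_i\setminus\operatorname{int}s_i$, which is a $k$-ball by (F3). The polyhedron $Y\cup D_i$ therefore collapses both to $X$ and to $Y\cup s_i$. By (F1), these two have the same shape. We replace $X$ by $Y\cup s_i$, which restores the cell $8\sigma_i$.

Suppose that $\pi(i)\in O$. Then $X\cap D_i=T_i$. By (F3) this is a cylinder, attached to $Y$ along its end $\partial s_i$, so $X$ collapses to $Y$. Since $\sigma_i$ is maximal, $8\sigma_i\setminus\operatorname{int}s_i$ is now a cylinder attached only along $\partial(8\sigma_i)$. Collapsing it deletes the interior of $8\sigma_i$.

After all $q$ steps we have the dilation by $8$ of the complex described in ii). ∎

## C Proof of Theorem 4.1

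**Part i).** Some two shapes have equal $\chi$ and different labels. By Lemma 3.1, there is a complex $K$ with exposed $k$-cells $\sigma_1,\sigma_2$ such that

$$\psi(K-\sigma_1)\ne\psi(K-\sigma_2).\tag{4}$$

We add two spare exposed cells, which are needed in Appendix D. Let $u$ be a vertex of $K$ with largest first coordinate, and put $I=[0,1]^k\times\{0\}^{d-k}$. Attach the segment $[u,u+4e_1]$ and the cells $\sigma_3=u+e_1+I$ and $\sigma_4=u+3e_1+I$.

The added part meets $K$ only at $u$ and collapses to $u$, so (4) still holds. The centres of $\sigma_1,\sigma_2$ have first coordinate below $u_1$, and those of $\sigma_3,\sigma_4$ have first coordinate above $u_1$. All four cells are therefore exposed.

Apply Lemma 3.2 with $q=4$ and $O=\{1\}$. Then $M\ge10c_dN$, and

$$x(\pi_1,\dots,\pi_M)\ \text{ has the shape of }\ K-\sigma_{\pi^{-1}(1)}.\tag{5}$$

Draw $z$ uniformly from $\{0,1\}^M$ and set $\pi_j=(1\,2)^{z_j}$. By (4) and (5), the label is $\eta\,(-1)^{z_1+\dots+z_M}$ for a fixed sign $\eta$.

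If $|S|<M$, then $x_S$ depends on fewer than $M$ of the bits, so it is independent of the label. Hence $\mathbb E[\psi f]=0$ for every $f$ of order less than $M$, and $\psi f$ cannot be positive on all images. The upper bound $N$ is trivial.

**Part ii).** Let $\tau$ range over the faces of the unit cubes centred at the voxels of $R$. Then

$$\chi(x)=\sum_\tau(-1)^{\dim\tau}\max\{x_v:\ \tau\text{ is a face of the cube at }v\}.$$

There are at most $3^dN$ terms, and each reads at most $2^d$ voxels. Take a univariate polynomial with one root at each sign change of $g$ in $[-3^dN,3^dN]$, and with the same signs as $g$. Composing it with $\chi$ gives the upper bound.

For the lower bound, let $T=\lfloor c_dN\rfloor$. For large $n$ we have $T\ge1$, and the retina contains $3T$ boxes of a grid of side $6$. In $T$ of these boxes place the image of the figure eight $F$, which has $\chi=-1$ and fits in the first five layers of the box in each direction. In each of the other $2T$ boxes, let the first voxel be a free variable. All remaining voxels are white. If $j$ of the free voxels are black, then $\chi=j-T$.

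Suppose that $f$ has order $s$ and represents $\psi$. Average $f$ over the assignments with $j$ black free voxels. A product of $a$ distinct variables averages to $\binom ja/\binom{2T}a$, so the result is a polynomial in $j$ of degree at most $s$. This is the symmetrisation argument of [1]. The polynomial has sign $g(j-T)$ for $j=0,\dots,2T$, so $s\ge\nu_g(T)=\nu_g(c_dN)$. ∎

## D Proofs of Theorem 5.1 and Proposition 5.2

**Proof of Theorem 5.1.** Forster's theorem [11] gives the following bound. A real matrix indexed by $y,z\in\{0,1\}^m$, whose $(y,z)$ entry is nonzero with sign $(-1)^{y\cdot z}$, has rank at least $2^{m/2}$.

Use the images in (5). Let $m=\lfloor M/4\rfloor$, which is at least $2c_dN$ for large $n$. The involutions $\alpha=(1\,2)$ and $\beta=(1\,3)(2\,4)$ satisfy $(\beta\alpha)^2=(1\,2)(3\,4)$. Assign to the $i$-th group of four consecutive gates the permutations

$$\alpha^{y_i},\quad\beta^{z_i},\quad\alpha^{y_i},\quad\beta^{z_i},$$

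and assign the identity to any remaining gates.

The product over a group is $(1\,2)(3\,4)$ if $y_i=z_i=1$, and is the identity otherwise. By (4) and (5), the resulting image $x(y,z)$ has label $\eta\,(-1)^{y\cdot z}$. The matrix with entries $f(x(y,z))$ therefore has rank at least $2^{c_dN}$.

Each voxel depends on $y$ alone or on $z$ alone. Hence the matrix of a product unit has rank at most $1$. For a ridge unit, $w\cdot x(y,z)=a(y)+b(z)$, where $a$ takes at most $NW+1$ values. Its matrix has at most $NW+1$ distinct rows. Summing over the units gives $2^{c_dN}\le H(NW+1)$. ∎

**Proof of Proposition 5.2.** Take $K,\sigma_1,\sigma_2$ as in (4). Let $\Lambda$ be the largest odd integer such that the image $x$ of $\Lambda K$ fits in $R$ with a margin of $\Lambda$ voxels. Then $\Lambda\ge\gamma n$ for large $n$, with $\gamma>0$ depending only on $K$.

Let $v_i$ be the voxel at the centre of $\Lambda\sigma_i$, and let $x^{(i)}$ be $x$ with $v_i$ made white. Then $x^{(i)}$ is the image of $\Lambda K$ with the central unit cell of $\Lambda\sigma_i$ deleted. This complex collapses to $\Lambda(K-\sigma_i)$, so $x^{(1)}$ and $x^{(2)}$ have opposite labels.

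Since $\sigma_i$ is maximal, within $\ell_\infty$-distance less than $\Lambda$ of $v_i$ the black voxels of $x$ are exactly those of the $k$-plane through $v_i$ spanning the axes $1,\dots,k$. For $w\le\Lambda$, translation by $v_2-v_1$ thus matches the windows of side $w$ containing $v_1$ with those containing $v_2$, and preserves their contents. Making either voxel white changes the multiset of windows in the same way. ∎

## E Proof of Theorem 6.1

Represent $A$ and $B$ by polygonal graphs $\Gamma_A$ and $\Gamma_B$ in disjoint boxes. Splitting a vertex into two vertices joined by a short edge does not change the thickened graph. We may therefore assume that all degrees lie between $1$ and $3$. Write $b_0$ for the number of components and $b_1$ for the cycle rank, so that $\chi=b_0-b_1$.

Add $b_0(A)-1$ arcs that make $\Gamma_A$ connected, $b_0(B)-1$ arcs that make $\Gamma_B$ connected, and one arc from $\Gamma_A$ to $\Gamma_B$. Choose the arcs to be disjoint and to meet the graphs only at their ends, which lie at interior points of edges. Call the result $\Gamma$.

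Let $E_A$ consist of the arcs joining components of $\Gamma_A$, together with the $b_1(B)$ edges of $\Gamma_B$ outside a spanning forest. Deleting a short open segment from each member of $E_A$ leaves $\Gamma_A$ with trees attached, and this collapses to $\Gamma_A$. Define $E_B$ symmetrically. The two sets are disjoint, and $\chi(A)=\chi(B)$ gives

$$|E_A|=b_0(A)-1+b_1(B)=b_0(B)-1+b_1(A)=|E_B|.$$

Call this number $h$. If $h=0$, both graphs are trees and $A=B$. Hence $h\ge1$.

Draw a diagram of $\Gamma$ on the square lattice of the plane $y_3=0$, and lift the upper strand to height $1$ at each crossing. By enlarging the drawing and adding small detours, arrange that every edge of $\Gamma$ contains a unit segment parallel to $e_1$, away from all vertices and crossings. This gives a complex $K$ isotopic to $\Gamma$ in which these segments are exposed $1$-cells.

Apply Lemma 3.2 to the $q=2h$ segments that belong to $E_A\cup E_B$, and let $O$ index those of $E_A$. Let $\iota\in\mathfrak S_q$ be an involution that interchanges $O$ and its complement. Draw $z$ uniformly from $\{0,1\}^M$ and set $\pi_j=\iota^{z_j}$.

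The image has shape $A$ when $\sum_jz_j$ is even, and shape $B$ when it is odd. As in Appendix C, any set of fewer than $M$ voxels is independent of this parity, so no function of order less than $M$ separates the two shapes. The theorem follows with $c=(16q^2)^{-3}/4$. ∎
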